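# Minimax identifiability constraints: Exact selection thresholds for the single index model with Gaussian design

Claude

*Autonomous unpublished manuscript*

**Abstract:** The index of a single index model is determined only up to scale, and a penalized estimator depends on the constraint that fixes this scale. We determine how much the choice of constraint can improve variable selection, in the worst case over fixed indices with at most $q$ nonzero entries and Gaussian designs with condition number at most $\kappa$. Suppose first that one coefficient is unpenalized and the others carry a LASSO or fixed SICA penalty, as in BS-SIM. Then the Euclidean constraint is optimal among locally Lipschitz constraints, with critical value $\kappa=(\sqrt q+1)/(\sqrt q-1)$. When all coefficients carry the LASSO penalty, the same value is critical for differentiable norms, but norms with corners go past it. For every $q$ and $\kappa$ we construct a norm, free of the data and the sample size, that makes LASSO sign consistent on the whole class. We also find exactly how sharp the corners must be. The positive results concern global minimizers of a spline criterion with slowly growing knot number, a nonconstant link with bounded continuous second derivative, and $\log p=n^{o(1)}$. The lower bounds exclude simultaneous estimation and sign consistency for every deterministic tuning sequence and a general class of profile losses.

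**MSC 2010 subject classifications:** Primary 62J07; secondary 62G08.

**Keywords and phrases:** Single index model, identifiability constraint, Irrepresentable Condition, LASSO, SICA, lower bound.

## 1. Introduction

Let $Y$ be a response and $X$ a $p$-dimensional predictor with covariance matrix $\Sigma$. We write the single index model as

$$Y=f\big(X^T\theta_0/\|\theta_0\|_\Sigma\big)+\varepsilon,\qquad \|\theta\|_\Sigma^2=\theta^T\Sigma\theta, \tag{1}$$

where the link $f$ is unknown and $\theta_0$ is sparse. Only the direction of $\theta_0$ matters, so estimation is carried out under a constraint $\mathcal C(\theta)=1$. Without a penalty this is a choice of coordinates. With a penalty, it changes the estimator.

For linear regression, sign consistency of LASSO is essentially equivalent to the Irrepresentable Condition [15, 17]. Neykov, Liu and Cai [8] proved sufficiency of this condition for the ordinary LASSO in Gaussian single index models whose response is correlated with the index. Rejchel and Bogdan [11] showed that it is almost necessary for a rank-based version. The condition can be avoided by thresholding or reweighting a first estimate [11]. It can also be avoided by penalties such as SCAD, whose shape changes with the tuning parameter [6, 9].

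The closest work is that of Cheng, Zeng and Zhu [2]. Their BS-SIM method combines a spline fit with the SICA penalty of Lv and Fan [7], and its LASSO version is called BL-SIM. They allow a general constraint, and their irrepresentable conditions depend on it. In their Example 5, the constraint $\|\theta\|_2=1$ gives a larger irrepresentability margin than $\theta_1=1$ on 92% of the simulated designs. This suggests asking which constraint is best, and how much the best one achieves. To our knowledge neither question has been answered.

In this paper, we answer both in the worst case over $q$-sparse indices and Gaussian designs with condition number at most $\kappa$. For the penalties of [2] with fixed shape, no locally Lipschitz constraint improves on the Euclidean one. If LASSO penalizes every coefficient, a suitable norm handles any prescribed $q$ and $\kappa$, including designs that violate the classical Irrepresentable Condition. Our main theorem gives the exact trade-off among $q$, $\kappa$ and the roundness of the unit ball at a coordinate axis. Its lower bound covers all norms, symmetric or not.

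The optimal norm adds a sorted $L_1$ norm [1] to a multiple of the Euclidean norm. Related penalties are the $L_1/L_2$ ratio [10], nonconvex sorted and trimmed $L_1$ penalties [5, 18], and the sorted $L_1/L_2$ ratio [16]. The idea of penalizing lower-ranked coefficients more heavily comes from that literature. What is new here is the optimization over all constraints, with matching bounds.

Section 2 defines the estimators and the optimal norm. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. All proofs are in the Supplementary Material at the end.

## 2. Methods

### 2.1. Spline loss and penalties under a general constraint

Let $\mathbf X$ and $\mathbf Y$ collect $n$ independent observations $(x_i,y_i)$ from (1), and put $\|\mathbf t\|_n^2=n^{-1}\sum_i t_i^2$. Let $B$ be the centered cardinal cubic B-spline, and let $B_l(t)=B(t/h-l)$ for integers $|l|\le N$. The *spline loss* is

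$$H(\theta)=\min_\alpha\frac1n\sum_{i=1}^n\Big\{y_i-\sum_{|l|\le N}\alpha_lB_l\Big(\frac{x_i^T\theta}{\|\mathbf X\theta\|_n}\Big)\Big\}^2, \tag{2}$$

with $H(\theta)=\|\mathbf Y\|_n^2$ if $\mathbf X\theta=0$. The knots here are tied to the root mean square of the index values, whereas [2] ties them to the range.

Our lower bounds allow any *profile loss*. By this we mean a function $H(\theta)=\min_\alpha\ell(\mathbf X\theta,\mathbf Y,\alpha)$ such that the minimum is attained, $\ell(\cdot,\mathbf Y,\alpha)$ is differentiable away from zero, and $H(c\theta)=H(\theta)$ for $c\ne0$. Examples are (2) with any $N$ and $h$, and the residual sum of squares of a Gaussian kernel smoother on the standardized index.

A *constraint* is a function $\mathcal C\ge0$ with $\mathcal C(c\theta)=|c|\,\mathcal C(\theta)$. It does not depend on $n$; when $p$ grows, vectors are padded with zeros. Let $\rho_a(t)=(a+1)t/(a+t)$ be the SICA function, and let $\rho_\infty(t)=t$. Penalized estimation on $\{\mathcal C=1\}$ amounts to minimizing the scale-invariant function

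$$R(\theta)=H(\theta)+\lambda P(\theta).$$

We study two penalties:

$$P(\theta)=\sum_{j\ge2}\rho_a\Big(\frac{|\theta_j|}{\mathcal C(\theta)}\Big)\quad\text{(anchored)},\qquad\quad P(\theta)=\frac{\|\theta\|_1}{\mathcal C(\theta)}\quad\text{(full LASSO)}.$$

Both are set to $\infty$ where $\mathcal C=0$. The anchored penalty is that of [2], and with it we always assume $\theta_{0,1}\neq0$. Whatever the constraint, we represent $\theta_0$ and the minimizers of $R$ by Euclidean unit vectors.

### 2.2. Construction of the optimal norm

For a norm $\mathcal C$, let $\mathcal C'(\theta;u)$ be its one-sided directional derivative. Define its *roundness* by

$$\delta(\mathcal C)=\inf_{j\ge2}\Big\{1-\frac{\mathcal C'(e_1;e_j)+\mathcal C'(e_1;-e_j)}{2\,\mathcal C(e_1)}\Big\}\le1 .$$

It equals 1 for a norm differentiable at $e_1$, and 0 for the $L_1$ norm.

For $\gamma>0$, let

$$A_1=0,\qquad A_{k+1}=A_k+\max\{1,\gamma^2A_k\},\qquad \Gamma_k(\gamma)=\gamma\sqrt{A_k}. \tag{3}$$

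With $m=\lceil\gamma^{-2}\rceil$, the solution is

$$\Gamma_k(\gamma)=\begin{cases}\gamma\sqrt{k-1},&k\le m+1,\\ \gamma\sqrt m\,(1+\gamma^2)^{(k-1-m)/2},&k\ge m+1.\end{cases}$$

Fix $q\ge2$ and $\delta\in(0,1]$. By (3), $\Gamma_q$ increases continuously and strictly from 0 to $\infty$. Hence a unique $\gamma_*$ satisfies $\delta\,\Gamma_q(\gamma_*)=1$. Set

$$w_1=\delta,\qquad w_{k+1}=\delta\max\{1,\Gamma_k(\gamma_*)\}\ \ (1\le k\le q),\qquad w_j=1\ \ (j>q+1).$$

Then $\delta=w_1=w_2\le\dots\le w_{q+1}=1$. Writing $|\theta|_{(1)}\ge|\theta|_{(2)}\ge\cdots$ for the ordered absolute entries, define

$$\mathcal C_{q,\delta}(\theta)=\delta\|\theta\|_2+\sum_{j=1}^q(1-w_j)|\theta|_{(j)}. \tag{4}$$

This is a norm because the weights $1-w_j$ are nonnegative and nonincreasing. Its roundness is $\delta$, and $\mathcal C_{q,1}$ is the Euclidean norm.

## 3. Theoretical properties

Throughout, $q\ge2$, $p\ge q+1$, $\kappa>1$, and

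$$\gamma=\frac{\kappa-1}{2\sqrt\kappa}.$$

The index $\theta_0$ is fixed, and its support $S$ has at most $q$ elements. The asymptotic statements use the following conditions, in which $p$ and $\Sigma$ may depend on $n$.

**(A1)** $X\sim N(0,\Sigma)$, the eigenvalues of $\Sigma$ lie in $[1,\kappa]$, and $\log p=n^{o(1)}$.

**(A2)** The link $f$ is fixed and nonconstant, and $f''$ is bounded and continuous. The error is independent of $X$ and has a fixed law with mean zero and finite variance.

**(A3)** $h\to0$, $Nh\to\infty$, $Nh=o(\sqrt{\log n})$ and $N=n^{o(1)}$.

The overall scale of $\Sigma$ plays no role, so (A1) bounds its condition number. Even links such as $f(t)=t^2$ are allowed.

### 3.1. Success and failure of a constraint

Let $U(\epsilon)$ be the set of unit vectors with $\operatorname{sign}(\theta)=\operatorname{sign}(\theta_0)$ and $\|\theta-\theta_0\|_2\le\epsilon$. Let $\mathcal E(\epsilon)$ be the event that $R$ has a global minimizer on the unit sphere and that all such minimizers lie in $\pm U(\epsilon)$.

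A constraint **succeeds at $(q,\kappa)$** if the following holds for the spline loss. For every $\theta_0$ and every model satisfying (A1)–(A3), and every $\lambda\to0$ with $\lambda\ge n^{c-1/2}$ for some $c>0$, there is a constant $K$ such that $\Pr\{\mathcal E(K\lambda)\}\to1$.

A constraint **fails at $(q,\kappa)$** if there are an index $\theta_0$, a number $\epsilon>0$ and, for each $p$, a centered Gaussian design with eigenvalues in $[1,\kappa]$, for which both statements below hold.

**(F1)** $\Pr\{\mathcal E(\epsilon)\}\le1/2$ for every $n\ge q$, every deterministic $\lambda>0$, every profile loss, every link and every error independent of $X$.

**(F2)** For the spline loss under (A1)–(A3), and any $c>0$, with probability tending to one there is no $\lambda\ge n^{c-1/2}$ at which $R$ has a local minimum in $U(\epsilon)$.

Statement (F2) covers data-driven tuning in the stated range. It also excludes the type of conclusion drawn in [2], namely the existence of a good local minimum.

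### 3.2. Intuition and two selection criteria

A constraint can make the $L_1$ penalty behave like a concave one. For example, on the boundary of the convex body $\{\sum_j\theta_j^2/(a+|\theta_j|)\le1\}$,

$$\|\theta\|_1=1+\frac a{a+1}\sum_j\rho_a(|\theta_j|).$$

What matters for selection is the size of the slopes of $P$ outside $S$ relative to those inside $S$.

Call $z$ a *slope vector* of $P$ at $\theta$ if $P(\theta+tu)\le P(\theta)+t\,z^Tu+o(t)$ as $t\to0$ from either side, for every $u$ supported in $\operatorname{supp}\theta$. For $j\notin S$, let $b_j$ be the vector $\Sigma_{SS}^{-1}\Sigma_{Sj}$ padded with zeros. Lemma S1 shows that $\|b_j\|_2\le\gamma$.

**Condition 1** (Irrepresentable Condition for a constraint)**.** *There is an $\eta>0$, free of $n$, such that every unit vector with $\|\theta-\theta_0\|_1\le\eta$ has a slope vector satisfying $\|z_S\|_2\le1/\eta$ and*

$$\operatorname{sign}(\theta_j)z_j\ge|b_j^Tz|+\eta\qquad\text{for all }j\in\operatorname{supp}\theta\setminus S .$$

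**Proposition 1.** *Take either penalty, with $a$ fixed. Let $\mathcal C$ be a norm for which $\mathcal C(\theta)/\|\theta\|_2$ lies between two positive constants free of $p$. Assume (A1)–(A3) and Condition 1. If $\lambda\to0$ and $\lambda\ge n^{c-1/2}$ for some $c>0$, then the spline loss gives $\Pr\{\mathcal E(K\lambda)\}\to1$ for some constant $K$.*

For the converse, write $P^+(\theta;u)=\limsup_{t\downarrow0}\{P(\theta+tu)-P(\theta)\}/t$.

**Proposition 2.** *Let $S\cup\{j\}\subset\{1,\dots,q+1\}$ with $j\notin S$. Let $u=\pm e_j-b$, where $b$ is supported in $S$ and $\|b\|_2=\gamma$. If*

$$\limsup_{\theta\to\theta_0,\ \operatorname{supp}\theta=S}P^+(\theta;u)<0,$$

*then the constraint fails at $(q,\kappa)$.*

The bound $1/2$ is in the spirit of Wainwright's necessity theorem [15], which uses symmetry of the noise. Our proof reflects part of a predictor, and so needs no convexity of the loss.

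### 3.3. Selection with an unpenalized coefficient

Let $\kappa_q=(\sqrt q+1)/(\sqrt q-1)$. This is the value of $\kappa$ at which $\gamma\sqrt{q-1}=1$.

**Theorem 1.** *Consider the anchored penalty with any fixed $a\in(0,\infty]$.*

*(a) If $\kappa<\kappa_q$, the Euclidean constraint succeeds at $(q,\kappa)$.*

*(b) If $\kappa>\kappa_q$, every constraint that is positive and Lipschitz near $e_1$ in $\mathbb R^{q+1}$ fails at $(q,\kappa)$. In particular, every norm fails.*

*(c) For $a=\infty$, the constraint $|\theta_1|=1$ fails at $(q,\kappa)$ for every $\kappa>1$.*

Thus the two constraints compared in [2] have the best and the worst possible thresholds for BL-SIM. Moreover, no fixed value of $a$ moves the optimal threshold.

### 3.4. Selection with all coefficients penalized

Our main result shows that this barrier disappears when $\theta_1$ is penalized too.

**Theorem 2.** *Consider the full LASSO penalty, and let $\delta\in(0,1]$.*

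*(a) If $\delta\,\Gamma_q(\gamma)<1$, the norm $\mathcal C_{q,\delta}$, which has roundness $\delta$, succeeds at $(q,\kappa)$.*

*(b) If $\delta\,\Gamma_q(\gamma)>1$, every norm of roundness at least $\delta$ fails at $(q,\kappa)$.*

The formula for $\Gamma_q$ gives the following consequences directly.

**Corollary 3.** *Consider the full LASSO penalty.*

*(a) The Euclidean norm succeeds if $\kappa<\kappa_q$. Every norm differentiable at $e_1$ fails if $\kappa>\kappa_q$.*

*(b) For every $q$ and $\kappa$, some norm succeeds at $(q,\kappa)$.*

*(c) The supremum of the roundness over all successful norms is exactly $\min\{1,1/\Gamma_q(\gamma)\}$. For fixed $\kappa$ and all large $q$, it is a constant multiple of $\{2\sqrt\kappa/(\kappa+1)\}^q$.*

The recursion (3) has a simple interpretation. Start at $e_1$ and add coordinates one at a time, each much smaller than the last. In normalized units, each new coordinate has slope at least $\delta$. Its slope must also be at least $\gamma$ times the length of the vector of earlier slopes, or some design selects it falsely. Convexity of the norm caps the slopes at 1. The norm (4) meets all these requirements with equality in the limit, and part (a) shows that no other index is harder for it.

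## 4. Examples

**Example 1.** Let $q=2$. The critical condition number for differentiable norms is $3+2\sqrt2\approx5.83$. For $\delta=1/2$ we have $\gamma_*=2$ and

$$\mathcal C_{2,1/2}(\theta)=\tfrac12\big(\|\theta\|_2+|\theta|_{(1)}+|\theta|_{(2)}\big).$$

The full LASSO succeeds under this norm for all $\kappa<9+4\sqrt5\approx17.94$, and no norm of roundness $1/2$ has a higher threshold. At $\kappa=9$ the class contains a design with $S=\{1,2\}$ and $b_3=\frac43e_2$. This design violates the classical Irrepresentable Condition for every sign pattern on $S$.

**Example 2.** Let $q=8$, the sparsity in several simulations of [2]. Then $\kappa_8\approx2.09$. At $\kappa=9$ we have $\Gamma_8=\frac43(\frac53)^6\approx28.6$. Hence the full LASSO succeeds under $\mathcal C_{8,\,0.03}$ and fails under every norm of roundness at least $0.04$.

## 5. Conclusion

We have determined the worst-case value of the identifiability constraint for Gaussian designs. With an unpenalized coefficient, the Euclidean constraint is already optimal. With the full LASSO penalty, norms with corners reach any prescribed sparsity and condition number, and (4) does so with the largest possible roundness.

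The results have limits. We do not decide the cases of equality in Theorems 1 and 2. Consistency is pointwise in $\theta_0$, and the designs in the lower bounds need not have equal variances. A shape parameter or constraint that changes with $n$ is not covered. The positive results use fewer knots than the order $n^{1/5}$ in [2]. They concern global minimizers of a nonconvex criterion, and we make no claim about computing these.

## Supplementary Material: Technical proofs

### S1. The design

The following is a form of Wielandt's inequality [4].

**Lemma S1.** *If the eigenvalues of $\Sigma$ lie in $[1,\kappa]$, then $\|b_j\|_2\le\gamma$.*

*Proof.* Suppose $\nu=\|b_j\|_2>0$. The variables $b_j^TX/\nu$ and $X_j-b_j^TX$ are uncorrelated; call their variances $v_1$ and $v_2$. The compression of $\Sigma$ to the orthonormal pair $(b_j/\nu,e_j)$ has

$$\operatorname{tr}=v_1(1+\nu^2)+v_2,\qquad\det=v_1v_2. \tag{5}$$

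Its eigenvalues lie in $[1,\kappa]$. Hence $1+\nu^2\le\operatorname{tr}^2/(4\det)\le(\kappa+1)^2/(4\kappa)=1+\gamma^2$. ∎

### S2. The spline loss

Write $\bar\theta=\theta/\|\theta\|_\Sigma$ and $\omega_\theta=\bar\theta^T\Sigma\bar\theta_0$. Expand $f=\sum_kf_k\chi_k$ in the orthonormal Hermite basis of $L^2=L^2(N(0,1))$, and put $F_\omega=\sum_kf_k\omega^k\chi_k$. Then $E(Y\mid X^T\bar\theta=t)=F_{\omega_\theta}(t)$. Let $\Pi_n$ be the projection in $L^2$ onto the span of the $B_l$, and let $Q_n(\omega)=\|\Pi_nF_\omega\|^2$.

By (A2), $\sum k^2f_k^2<\infty$, so $\omega\mapsto F_\omega$ is continuously differentiable from $[-1,1]$ to $L^2$. Also $\Pi_n\to I$ strongly, because $\sum_lg(lh)B_l\to g$ uniformly for continuous $g$ of compact support. Strong convergence of projections is uniform on compact sets. Thus $Q_n$ and $Q_n'$ converge uniformly to $\sum f_k^2\omega^{2k}$ and its derivative. Since $f$ is nonconstant, there is a $c_0>0$ such that, for large $n$,

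$$Q_n(1)-Q_n(\omega)\ge c_0(1-\omega)\ \text{ on }[0,1],\qquad Q_n'\ge c_0\ \text{ on }[\tfrac12,1]. \tag{6}$$

Let $\mathbb P_n$ denote the sample average. Let $D(\theta)$ be the gradient of the sum of squares in (2), with $\alpha$ frozen at its optimal value for $\theta$. Then

$$H(\theta+tu)\le H(\theta)+t\,D(\theta)^Tu+o(t). \tag{7}$$

**Lemma S2.** *Assume (A1)–(A3) and fix $c\in(0,1/2)$. There is a deterministic $r_n=n^{-1/2+o(1)}$ such that, with probability tending to one, the following holds at all unit vectors with $\|\theta\|_1\le n^{1/2-c}$. The optimal $\alpha$ is unique, $H$ is continuous, $1/2\le\|\mathbf X\theta\|_n\le2\sqrt\kappa$, and*

$$|H(\theta)-\mathbb P_nY^2+Q_n(\omega_\theta)|\le r_n\|\theta\|_1, \tag{8}$$

$$\Big\|D(\theta)-\frac{Q_n'(\omega_\theta)}{\|\mathbf X\theta\|_n}\,\Sigma(\omega_\theta\bar\theta-\bar\theta_0)\Big\|_\infty\le r_n\|\theta\|_1. \tag{9}$$

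*Proof. Step 1: an empirical process.* Let $\Psi$ consist of the functions $B_l$, $B_lB_m$, $B_l'$, $B_lB_m'$, $tB_l'(t)$ and $tB_l(t)B_m'(t)$. Their number, sup norms and Lipschitz constants are at most some $M_n=n^{o(1)}$. Fix $\psi\in\Psi$ and $\tilde Y\in\{1,Y\}$. For $K\ge1$, put

$$\Delta(K)=\sup\big|(\mathbb P_n-E)\,\tilde Y\tilde X\psi(X^T\beta)\big|,$$

where the supremum is over $\|\beta\|_1\le K$ and $\tilde X\in\{0,1,X_1,\dots,X_p\}$.

Let $\zeta_i,\zeta_i'$ be independent standard normals. The class contains zero, so Gaussian symmetrization gives

$$E\Delta(K)\le Cn^{-1}E\sup\sum_i\zeta_i\tilde y_i\tilde x_i\psi(x_i^T\beta).$$

Put $L=\max\{1,\max_{i,j}|x_{ij}|\}$. Given the data, the increment variances of this Gaussian process are at most those of

$$\sqrt2\,M_nL\sum_i\tilde y_i(\zeta_i\,x_i^T\beta+\zeta_i'\tilde x_i).$$

By the Sudakov–Fernique inequality [14, Theorem 7.2.11], the expected suprema are ordered in the same way. The larger one is at most $CM_nL^2K(\log p\,\sum_i\tilde y_i^2)^{1/2}$.

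Since $EL^4\le C\log^2(np)$, the Cauchy–Schwarz inequality gives $E\Delta(K)\le Kn^{-1/2+o(1)}$. Sum $\Delta(K)/K$ over $\psi$, $\tilde Y$ and dyadic $K\le2n$, and apply Markov's inequality. With probability tending to one, every deviation above is then at most $n^{-1/2+o(1)}(1+\|\beta\|_1)$, simultaneously for $\|\beta\|_1\le n$.

*Step 2: standardization.* For a standard Gaussian matrix $G$ with $n$ rows, the matrix deviation inequality [14, Theorem 9.1.1] states that

$$E\sup_{v\in\mathcal T}\big|\|Gv\|_2-\sqrt n\|v\|_2\big|\le C\,E\sup_{v\in\mathcal T}|\zeta^Tv|.$$

Take $\mathcal T=\{\Sigma^{1/2}\theta:\|\theta\|_1\le1\}$. With probability tending to one, $\big|\|\mathbf X\theta\|_n-\|\theta\|_\Sigma\big|\le n^{-1/2+o(1)}\|\theta\|_1$ for all $\theta$. This gives the stated bounds on $\|\mathbf X\theta\|_n$. By Bernstein's inequality, we may also assume that all entries of $\hat\Sigma-\Sigma$ are at most $n^{-1/2+o(1)}$ in absolute value, where $\hat\Sigma=\mathbf X^T\mathbf X/n$.

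Write $\approx$ for an entrywise error of at most $n^{-1/2+o(1)}\|\theta\|_1$, uniformly over the vectors in the lemma. Such an error tends to zero even after multiplication by $n^{o(1)}$. Put $\beta=\theta/\|\mathbf X\theta\|_n$, $\hat T=X^T\beta$ and $T=X^T\bar\theta$. Then $\beta=s\bar\theta$ with $s\approx1$. Step 1 and the Lipschitz property of $\psi$ give

$$\mathbb P_n\tilde Y\tilde X\psi(\hat T)\approx E\tilde Y\tilde X\psi(T),\qquad\hat\Sigma\beta\approx\Sigma\bar\theta. \tag{10}$$

*Step 3: the fitted spline.* Cardinal B-splines satisfy $\int(\sum_l\alpha_lB_l)^2dt\ge c'h\|\alpha\|_2^2$ for an absolute $c'>0$ [3]. By (A3), the normal density is at least $n^{-o(1)}$ on their supports. Hence the Gram matrix $(EB_l(T)B_m(T))$ has an inverse of norm $n^{o(1)}$. By (10), so does its sample version. This gives uniqueness and continuity.

It also shows that the coefficients of the fitted spline $\hat g$ are $\approx$ those of $g=\Pi_nF_{\omega_\theta}$, which have size at most $n^{o(1)}$. Therefore

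$$\mathbb P_nY^2-H(\theta)=\mathbb P_nY\hat g(\hat T)\approx EYg(T)=Q_n(\omega_\theta),$$

which is (8).

*Step 4: the gradient.* Put $V=X-\Sigma\bar\theta\,T$. Differentiation and (10) give

$$\|\mathbf X\theta\|_nD(\theta)=-2\,\mathbb P_n\big[\{Y-\hat g(\hat T)\}\hat g'(\hat T)(X-\hat\Sigma\beta\,\hat T)\big]\approx-2E\big[\{Y-g(T)\}g'(T)V\big].$$

The vector $V$ is centered and independent of $T$. Let $T_0=X^T\bar\theta_0$. Gaussian integration by parts, conditionally on $T$, shows that the last expectation equals

$$E\{f'(T_0)g'(T)\}\operatorname{Cov}(V,T_0)=E\{f'(T_0)g'(T)\}\,\Sigma(\bar\theta_0-\omega_\theta\bar\theta).$$

Finally, if $g=\sum g_k\chi_k$, then $E\{f'(T_0)g'(T)\}=\sum_{k\ge1}kf_kg_k\omega_\theta^{k-1}=Q_n'(\omega_\theta)/2$. This proves (9). ∎

### S3. Proofs of the propositions

**Proof of Proposition 1.** Work on the event of Lemma S2, with $c/2$ in place of $c$, intersected with $\{R(\theta_0)\le EY^2+1\}$. Its probability tends to one, since $H\le\mathbb P_nY^2$. All bounds below are uniform on this event and over minimizers.

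On the unit sphere, the $j$th term of $P$ is at least $c_1|\theta_j|$ for a constant $c_1>0$. Thus $P(\theta)\ge c_1(\|\theta\|_1-1)$, and $R(\theta)\le R(\theta_0)$ forces $\|\theta\|_1=O(1/\lambda)$. Such vectors lie in the compact set covered by Lemma S2, so a global minimizer exists.

Let $\theta$ be any minimizer, with its sign chosen so that $\omega=\omega_\theta\ge0$. By (6) and (8),

$$c_0(1-\omega)+\lambda\{P(\theta)-P(\theta_0)\}\le r_n(\|\theta\|_1+\|\theta_0\|_1).$$

As $r_n=o(\lambda)$, this yields in turn $\|\theta\|_1=O(1)$, then $P(\theta)\le P(\theta_0)+o(1)$, and then $\omega\to1$. Hence $\|\theta-\theta_0\|_2\to0$, and the terms of $P(\theta)$ indexed by $S$ sum to $P(\theta_0)+o(1)$. The remaining terms therefore sum to $o(1)$, so $\|\theta-\theta_0\|_1\to0$. In particular, $\theta$ has the correct signs on $S$.

Let $z$ be the slope vector from Condition 1. Minimality and (7) imply that $D(\theta)+\lambda z$ vanishes on $\operatorname{supp}\theta$. Put

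$$u=\sum_{j\notin S}\theta_j(e_j-b_j).$$

This vector is supported in $\operatorname{supp}\theta$, and $\|u\|_1\le(1+\gamma\sqrt q)\|\theta_{S^c}\|_1$. It is $\Sigma$-orthogonal to all vectors supported in $S$, including $\theta_0$ and $\theta-u$. Hence

$$u^T\Sigma(\omega\bar\theta-\bar\theta_0)=\omega\|u\|_\Sigma^2/\|\theta\|_\Sigma\ge0 .$$

By (6), (9) and Condition 1,

$$0=u^T\{D(\theta)+\lambda z\}\ge\{\lambda\eta-O(r_n)\}\|\theta_{S^c}\|_1 .$$

Therefore $\theta_{S^c}=0$ for large $n$.

Finally, $D(\theta)_S=-\lambda z_S$. Together with (6) and (9), this gives $\|\omega\bar\theta-\bar\theta_0\|_2=O(\lambda)$. Normalizing both vectors gives $\|\theta-\theta_0\|_2=O(\lambda)$. ∎

**Proof of Proposition 2.** Choose $\epsilon,\eta>0$ such that $P^+(\theta;u)\le-\eta$ on $U(\epsilon)$. Let the $X_l$, $l\ne j$, be independent $N(0,2\kappa/(\kappa+1))$ variables. Define $X_j$ by requiring that $\xi=X^Tu$ be an independent $N(0,(\kappa+1)/2)$ variable.

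By (5), the block of $\Sigma$ on the span of $b$ and $e_j$ has trace $\kappa+1$ and determinant $\kappa$, so its eigenvalues are 1 and $\kappa$. All other eigenvalues equal $2\kappa/(\kappa+1)\in[1,\kappa]$.

To prove (F1), change column $j$ of $\mathbf X$ so that $\boldsymbol\xi=\mathbf Xu$ becomes $-\boldsymbol\xi$. This preserves the law of the data, and it leaves $\mathbf Y$ and the columns in $S$ unchanged. The new criterion $\tilde R$ therefore agrees with $R$ on $U(\epsilon)$.

Suppose $\mathcal E(\epsilon)$ occurs for both data sets. Then some $\theta\in U(\epsilon)$ globally minimizes both $R$ and $\tilde R$. Almost surely $\mathbf X\theta\ne0$, because $n\ge q$. Let $\alpha$ attain $H(\theta)$, and write $\ell(\cdot)=\ell(\cdot,\mathbf Y,\alpha)$. As $t\downarrow0$,

$$\begin{aligned}0&\le R(\theta+tu)+\tilde R(\theta+tu)-2R(\theta)\\&\le\ell(\mathbf X\theta+t\boldsymbol\xi)+\ell(\mathbf X\theta-t\boldsymbol\xi)-2\ell(\mathbf X\theta)-2\lambda\eta t+o(t)\\&=-2\lambda\eta t+o(t).\end{aligned}$$

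This is impossible. The two events are disjoint and equally likely, which proves (F1).

To prove (F2), we may assume $c<1/2$. The vector $u$ is $\Sigma$-orthogonal to every vector supported in $S$. So (9) gives $D(\theta)^Tu=O(r_n)$ uniformly on $U(\epsilon)$. By (7), for large $n$ the criterion strictly decreases along $u$ at every point of $U(\epsilon)$, for every $\lambda\ge n^{c-1/2}$. ∎

### S4. Proof of Theorem 1

(a) At a unit vector $\theta$, a slope vector is $z=d-(d^T\theta)\theta$, where $d_1=0$ and $d_j=\operatorname{sign}(\theta_j)\rho_a'(|\theta_j|)$ for $j\ge2$. Let $\|\theta-\theta_0\|_1\to0$. Then $z_S$ tends to the projection of $d(\theta_0)$ onto $\theta_0^\perp$, whose length is at most $\rho_a'(0)\sqrt{q-1}$. Also $\operatorname{sign}(\theta_j)z_j\to\rho_a'(0)$ on $\operatorname{supp}\theta\setminus S$. Both limits are uniform in $j$ and $p$. Since $\gamma\sqrt{q-1}<1$, Lemma S1 gives Condition 1, and Proposition 1 applies.

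(b) Let $S=\{1,\dots,q\}$ and $u=e_{q+1}-\gamma(e_2+\dots+e_q)/\sqrt{q-1}$. Suppose $\theta$ is positive on $S$, zero elsewhere, and within a small distance $\tau$ of $e_1$. For $2\le j\le q+1$ and small $t>0$, the Lipschitz property gives

$$\frac{|\theta_j+tu_j|}{\mathcal C(\theta+tu)}-\frac{|\theta_j|}{\mathcal C(\theta)}=t\Big\{\frac{u_j}{\mathcal C(e_1)}+O(\tau)\Big\}.$$

Both fractions on the left are $O(\tau)$. Hence

$$P^+(\theta;u)\le\frac{\rho_a'(0)}{\mathcal C(e_1)}\big(1-\gamma\sqrt{q-1}\big)+O(\tau).$$

Choose $\tau$ so that the right side is negative, and choose such a unit vector $\theta_0$ within $\tau/2$ of $e_1$. Proposition 2 applies.

(c) Let $S=\{1,2\}$ and $u=e_3+\gamma e_1$. If $\theta$ is positive on $S$ and zero elsewhere, then $P^+(\theta;u)=(1-\gamma\theta_2/\theta_1)/\theta_1$. Take $\theta_0$ of this form with $\theta_{0,2}/\theta_{0,1}>1/\gamma$, and apply Proposition 2. ∎

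### S5. Proof of Theorem 2(a)

The hypothesis says that $\gamma<\gamma_*$. Put $W_k^2=\sum_{j=2}^kw_j^2$. By (3), for $k\le q$,

$$W_k^2=\delta^2A_k(\gamma_*),\qquad w_{k+1}=\max\{\delta,\gamma_*W_k\}.$$

**Lemma S3.** *Let $1\le k\le q$ and $\mu=k^{-1}\sum_{j\le k}w_j$. For $0\le x\le\mu$,*

$$\gamma_*^2\Big\{\sum_{j\le k}(w_j-x)^2-\delta^2\Big\}\le(w_{k+1}-x)^2. \tag{11}$$

*Proof.* Suppose first that $\gamma_*W_k\le\delta$. Then $w_1=\dots=w_{k+1}=\mu=\delta$ and $\gamma_*^2(k-1)\le1$. The expression in braces is at most $(k-1)(\delta-x)^2$, and (11) follows.

For the other case we need the inequality

$$2\gamma_*W_i\le\delta+\gamma_*^2\sum_{j=2}^iw_j\qquad(1\le i\le q). \tag{12}$$

If $w_i=\delta$, it reads $2\gamma_*\sqrt{i-1}\le1+\gamma_*^2(i-1)$, which is true. Otherwise $w_i=\gamma_*W_{i-1}$, so

$$2\gamma_*W_i=2\gamma_*\sqrt{1+\gamma_*^2}\,W_{i-1}\le2\gamma_*W_{i-1}+\gamma_*^2w_i,$$

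and (12) follows by induction.

Now suppose $w_{k+1}=\gamma_*W_k>\delta$. The right side of (11) minus the left side equals $x\varphi(x)$, where

$$\varphi(x)=x-2w_{k+1}+\gamma_*^2k(2\mu-x).$$

By (12), $\gamma_*^2k\mu\ge2w_{k+1}-\delta$. Hence $\varphi(0)\ge2(w_{k+1}-\delta)\ge0$ and $\varphi(\mu)\ge\mu-\delta\ge0$. As $\varphi$ is affine, it is nonnegative on $[0,\mu]$. ∎

We now verify Condition 1 for $\mathcal C=\mathcal C_{q,\delta}$. Let $\theta$ be a unit vector, and let $\pi(j)$ be the rank of $|\theta_j|$ in decreasing order, with ties broken arbitrarily. A subgradient of $\mathcal C$ at $\theta$ is

$$g_j=\delta\theta_j+(1-w_{\pi(j)})\operatorname{sign}(\theta_j).$$

For $\vartheta$ near $\theta$ we have $P(\vartheta)\le\|\vartheta\|_1/(g^T\vartheta)$, with equality at $\theta$. Differentiating this upper bound on $\operatorname{supp}\theta$ gives the slope vector

$$z_j=\operatorname{sign}(\theta_j)\frac{P(\theta)}{\mathcal C(\theta)}\big\{w_{\pi(j)}-x(\theta)-\delta|\theta_j|\big\},\qquad x(\theta)=1-\frac1{P(\theta)}. \tag{13}$$

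Let $k=|S|$, $t_j=|\theta_0|_{(j)}$ and $x=x(\theta_0)$. The definition (4) gives

$$\sum_{j\le k}(w_j-x)t_j=\delta. \tag{14}$$

Since $w_j\ge\delta$ and $\sum t_j\ge1$, we have $x\ge0$. The sequences $w_j$ and $t_j$ are oppositely ordered, so Chebyshev's sum inequality gives $\sum w_jt_j\le\mu\sum t_j$. Hence $x<\mu\le w_{k+1}$. Using (14), $\sum t_j^2=1$ and Lemma S3,

$$\sum_{j\le k}(w_j-x-\delta t_j)^2=\sum_{j\le k}(w_j-x)^2-\delta^2\le\frac{(w_{k+1}-x)^2}{\gamma_*^2}. \tag{15}$$

Let $\|\theta-\theta_0\|_1\to0$. Eventually $S$ occupies the first $k$ ranks, so $w_{\pi(j)}\ge w_{k+1}$ off $S$. The quantities $P(\theta)$, $\mathcal C(\theta)$ and $|\theta|_{(j)}$ converge, uniformly in $p$. Thus $\|z_S\|_2$ stays bounded. By (13), (15) and Lemma S1, for $j\in\operatorname{supp}\theta\setminus S$,

$$\operatorname{sign}(\theta_j)z_j-|b_j^Tz|\ge\frac{P(\theta_0)}{\mathcal C(\theta_0)}\Big(1-\frac\gamma{\gamma_*}\Big)(w_{k+1}-x)-o(1).$$

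The leading term is positive, so Condition 1 holds. Since $\delta\|\theta\|_2\le\mathcal C(\theta)\le(1+\sqrt q)\|\theta\|_2$, Proposition 1 applies. ∎

### S6. Proof of Theorem 2(b)

Let $\mathcal C$ be a norm of roundness at least $\delta$ that does not fail at $(q,\kappa)$. We show that $\delta\,\Gamma_q(\gamma)\le1$.

Restrict $\mathcal C$ to $\mathbb R^{q+1}$. We use three facts about finite convex functions [12, Sections 23–25]:

- $\mathcal C'(\theta;u)$ is the maximum of $g^Tu$ over the subgradients $g$ at $\theta$;
- $\mathcal C'(\theta;u)$ is upper semicontinuous in $\theta$;
- the restriction of $\mathcal C$ to any subspace is differentiable almost everywhere on that subspace.

For $\theta\ne0$, define

$$z_j^\pm(\theta)=1-P(\theta)\,\mathcal C'(\theta;\pm e_j),\qquad Z_k(\theta)=\sum_{i\le k}z_i^+(\theta)^2 .$$

The functions $z_j^\pm$ are lower semicontinuous and invariant under positive scaling, and $z_j^++z_j^-\le2$. The definition of roundness gives $z_j^+(e_1)+z_j^-(e_1)\ge2\delta$ for $j\ge2$. After changing the signs of some coordinates, we may assume

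$$z_j^+(e_1)\ge\delta\qquad(2\le j\le q+1). \tag{16}$$

*Step 1: generic points.* For $k\le q$, let $\mathcal F_k$ be the set of vectors that are positive on $\{1,\dots,k\}$ and zero elsewhere. Call $\theta\in\mathcal F_k$ *generic* if all the functions $\mathcal C'(\cdot\,;\pm e_j)$, restricted to $\mathcal F_k$, are continuous at $\theta$. A real semicontinuous function is continuous outside a set of first category [13, Chapter 7]. So generic points are dense in $\mathcal F_k$.

For $i\le k$, the identity $\mathcal C'(\theta;e_i)=-\mathcal C'(\theta;-e_i)$ holds almost everywhere on $\mathcal F_k$, and hence at every generic $\theta$. Every subgradient $g$ at a point $\vartheta$ satisfies

$$-\mathcal C'(\vartheta;-e_i)\le g_i\le\mathcal C'(\vartheta;e_i). \tag{17}$$

By upper semicontinuity, all three terms in (17) converge to $\mathcal C'(\theta;e_i)$ whenever $i\le k$ and $\vartheta\in\mathbb R^{q+1}$ tends to a generic $\theta\in\mathcal F_k$.

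*Step 2: a necessary inequality.* We claim that every generic $\theta\in\mathcal F_k$ satisfies

$$\gamma\sqrt{Z_k(\theta)}\le\min\{z_{k+1}^+(\theta),z_{k+1}^-(\theta)\}\le1. \tag{18}$$

Only the first inequality needs proof. Choose $b$ supported in $\{1,\dots,k\}$ with $\|b\|_2=\gamma$ and $\sum_ib_iz_i^+(\theta)=\gamma\sqrt{Z_k(\theta)}$, where $b_i$ here denotes the $i$th entry of $b$. Fix a sign and put $u=\pm e_{k+1}-b$. At $\vartheta\in\mathcal F_k$, take a subgradient with $\pm g_{k+1}=\mathcal C'(\vartheta;\pm e_{k+1})$. Then

$$\begin{aligned}\mathcal C(\vartheta)P^+(\vartheta;u)&=1-\sum_{i\le k}b_i-P(\vartheta)\,\mathcal C'(\vartheta;u)\\&\le z_{k+1}^\pm(\vartheta)-\sum_{i\le k}b_i\{1-P(\vartheta)g_i\}.\end{aligned}$$

As $\vartheta\to\theta$ in $\mathcal F_k$, the right side tends to $z_{k+1}^\pm(\theta)-\gamma\sqrt{Z_k(\theta)}$. If this limit were negative, Proposition 2 with $\theta_0=\theta/\|\theta\|_2$ would show that $\mathcal C$ fails. This proves (18).

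*Step 3: the recursion.* Let $\Lambda_k$ be the upper limit of $Z_k(\theta)$ along sequences of generic points of $\mathcal F_k$ that tend to $e_1$. By (18), $0\le\Lambda_k\le\gamma^{-2}$.

Let $k<q$, and let $\theta\in\mathcal F_k$ be generic. By Step 1, the functions $z_i^+$ with $i\le k$ are continuous at $\theta$ as functions on $\mathbb R^{q+1}$. The function $z_{k+1}^+$ is lower semicontinuous, and it is nonnegative at $\theta$ by (18). Therefore

$$\liminf_{\vartheta\to\theta}Z_{k+1}(\vartheta)\ge Z_k(\theta)+z_{k+1}^+(\theta)^2. \tag{19}$$

Generic points of $\mathcal F_{k+1}$ come arbitrarily close to $\theta$, and (19) applies along them.

Now let $\theta\to e_1$ along generic points with $Z_k(\theta)\to\Lambda_k$. By (16), lower semicontinuity and (18),

$$\liminf z_{k+1}^+(\theta)\ge\max\{\delta,\gamma\sqrt{\Lambda_k}\}.$$

A diagonal choice in (19) gives

$$\Lambda_{k+1}\ge\Lambda_k+\max\{\delta^2,\gamma^2\Lambda_k\}.$$

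Comparing with (3), induction yields $\Lambda_k\ge\delta^2A_k$ for all $k\le q$. Hence $\delta^2\Gamma_q(\gamma)^2\le\gamma^2\Lambda_q\le1$. ∎

## References

[1] Bogdan, M., van den Berg, E., Sabatti, C., Su, W. and Candès, E. J. (2015). SLOPE—adaptive variable selection via convex optimization. *Annals of Applied Statistics*, 9, 1103–1140.

[2] Cheng, L., Zeng, P. and Zhu, Y. (2017). BS-SIM: An effective variable selection method for high-dimensional single index model. *Electronic Journal of Statistics*, 11, 3522–3548.

[3] Chui, C. K. (1992). *An Introduction to Wavelets*. Academic Press.

[4] Horn, R. A. and Johnson, C. R. (2013). *Matrix Analysis*, 2nd ed. Cambridge University Press.

[5] Huang, X., Shi, L. and Yan, M. (2015). Nonconvex sorted $\ell_1$ minimization for sparse approximation. *Journal of the Operations Research Society of China*, 3, 207–229.

[6] Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence: A case for nonconvex regularization. *Annals of Statistics*, 45, 2455–2482.

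[7] Lv, J. and Fan, Y. (2009). A unified approach to model selection and sparse recovery using regularized least squares. *Annals of Statistics*, 37, 3498–3528.

[8] Neykov, M., Liu, J. S. and Cai, T. (2016). L1-regularized least squares for support recovery of high dimensional single index models with Gaussian designs. *Journal of Machine Learning Research*, 17(87), 1–37.

[9] Peng, H. and Huang, T. (2011). Penalized least squares for single index models. *Journal of Statistical Planning and Inference*, 141, 1362–1379.

[10] Rahimi, Y., Wang, C., Dong, H. and Lou, Y. (2019). A scale-invariant approach for sparse signal recovery. *SIAM Journal on Scientific Computing*, 41, A3649–A3672.

[11] Rejchel, W. and Bogdan, M. (2020). Rank-based Lasso – efficient methods for high-dimensional robust model selection. *Journal of Machine Learning Research*, 21. arXiv:1905.05876.

[12] Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

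[13] Oxtoby, J. C. (1980). *Measure and Category*, 2nd ed. Springer.

[14] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

[15] Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*, 55, 2183–2202.

[16] Wang, C., Yan, M. and Yu, J. (2023). Sorted $L_1/L_2$ minimization for sparse signal recovery. arXiv:2308.04125.

[17] Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. *Journal of Machine Learning Research*, 7, 2541–2563.

[18] Yun, J., Zheng, P., Yang, E., Lozano, A. and Aravkin, A. (2019). Trimming the $\ell_1$ regularizer: Statistical analysis, optimization, and applications to deep learning. *Proceedings of the 36th International Conference on Machine Learning*.
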